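# DYNAMIC LOT SIZING WITH ROLLING SERVICE LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-item uncapacitated lot-sizing problem over $n$ periods in which at most $\kappa$ of any $L$ consecutive periods may end with a backlog. The extreme cases $L=\kappa+1$ and $L=n$ are known to be polynomially solvable. We show that, with $L$ part of the input, the problem is strongly NP-hard at every fixed rational ready rate in $(0,1)$. This holds even if all demands are 0 or 1, all setup and holding costs are 1, and there are no other costs. For arbitrary nonnegative costs, we give an exact algorithm with running time $2^{O(\sqrt n)}$ and a tight extended formulation of size $2^{O(\sqrt n)}$. In the worst case, both exponents are optimal up to a constant factor: the first under the Exponential Time Hypothesis, the second unconditionally. We also give a $(1+\varepsilon)$-approximation algorithm that meets the service level exactly and runs in time $n^{O(1/\varepsilon)}$. The exponent of $n$ must depend on $\varepsilon$ unless FPT = W[1].

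**Keywords:** Lot sizing, service levels, extended formulation, computational complexity, planar separators

## 1. Introduction

A ready-rate, or Type-I, service contract requires a supplier to be free of backlog in at least a proportion $\tau$ of the periods. Gade and Küçükyavuz [10] add this requirement to the deterministic lot-sizing problem and measure it over the whole horizon. Their problem, LS-SL-I, allows $\kappa=\lfloor(1-\tau)n\rfloor$ backlog periods, wherever they fall. Under a five-year contract at 90%, the supplier may therefore ship nothing for six months.

A customer can prevent this by asking for the same ready rate in *every* window of $L$ consecutive periods. Each window may then contain at most $\kappa=\lfloor(1-\tau)L\rfloor$ backlog periods. We call the resulting problem lot sizing with rolling service levels (LS-RSL).

The case $L=n$ is LS-SL-I. The case $L=\kappa+1$ limits the number of consecutive backlog periods, as in the model of Zangwill [20], with which [10] contrasts LS-SL-I. Both cases are shortest path problems of polynomial size. We ask whether efficient algorithms and compact formulations also exist between these extremes. We show that the problem is strongly NP-hard, that its smallest tight formulations have worst-case size $2^{\Theta(\sqrt n)}$, and that it nevertheless has a polynomial-time approximation scheme.

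### 1.1. Related Literature.

Zangwill [21] describes the optimal solutions of lot sizing with backlogging in terms of regeneration intervals. Gade and Küçükyavuz [10] use this structure to obtain an $O(n^2\kappa)$ algorithm and extended formulation for LS-SL-I. Gruson, Cordeau and Jans [11] formulate and compare further deterministic service measures. Absi et al. [1] show that lot sizing with a rolling limit on carbon emissions is NP-hard, but their problem is already hard with a single window. We are not aware of earlier results on the complexity of LS-RSL for general $L$.

Our hard instances are related to unsplittable flow on a path, which is strongly NP-hard [3, 5] and W[1]-hard in the number of tasks [19]. There, the duration and the size of a task are chosen freely. In LS-RSL all windows have the same length and budget, and a stockout consumes exactly as much budget as it occupies time, so a different reduction is needed.

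We use several established techniques. The approximation scheme is based on shifting [2, 12]. The exact algorithm enumerates separators of a planar graph defined by the unknown solution, as in [17, 18]. This approach normally loses a logarithmic factor in the exponent, which we avoid by combining separators with vertex costs [8] and minimal chordal completions [4]. The passage from a dynamic program to a formulation follows Martin, Rardin and Campbell [16]. Our lower bound on formulations embeds the correlation polytope, following Fiorini et al. [9].

### 1.2. Outline.

Section 2 defines the model. Section 2.1 establishes its hardness, Section 2.2 develops the exact algorithm and formulation, and Section 2.3 proves the matching lower bound on formulation size. Section 3 presents the approximation scheme, and Section 4 lists open problems.

## 2. Rolling Type-I Service Levels

We use the notation of [10]. Let $[i,j]=\{i,\dots,j\}$. Period $t$ has demand $d_t\ge0$, and $d_{ij}=\sum_{t=i}^jd_t$. The variables $y_t,s_t,r_t$ are production, stock and backlog, and $x_t,w_t,u_t$ are their setup variables. All costs are nonnegative, and $0\le\kappa<L\le n$. The *windows* are $W_k=[k,k+L-1]$ for $k\in[1,n-L+1]$. Then LS-RSL is

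$$\min\ \sum_{t=1}^n(f_tx_t+a_tw_t+c_ty_t+h_ts_t)\tag{1}$$

$$s_{t-1}+y_t-r_{t-1}=d_t+s_t-r_t,\qquad t\in[1,n],\tag{2}$$

$$y_t\le d_{1n}x_t,\quad s_t\le d_{t+1,n}w_t,\quad r_t\le d_{1t}u_t,\qquad t\in[1,n],\tag{3}$$

$$\sum_{t\in W_k}u_t\le\kappa,\qquad k\in[1,n-L+1],\tag{4}$$

$$s_0=r_0=s_n=r_n=0,\qquad y,s,r\ge0,\qquad x,w,u\in\{0,1\}^n.\tag{5}$$

A *tight formulation* for given $(d,L,\kappa)$ is a linear system, possibly with additional variables, over which the minimum of (1) equals the optimal value of LS-RSL for every nonnegative cost vector. Its *size* is its number of inequalities. The running times of our algorithms count arithmetic operations.

**Example 1.** Let $n=6$, $\tau=1/2$, $f=(5,5,5,1,1,1)$, and $d_t=1$, $h_t=10$, $a_t=c_t=0$ for all $t$. For $L=6$, it is optimal to ship nothing in the first half of the horizon and produce in periods 4, 5 and 6, at cost 3. For $L=2$, it is optimal to produce in periods 2, 4 and 6, at cost 7.

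A regeneration interval, or *block*, is a triple $(i,p,j)$ with $i\le p\le j$. It represents producing $d_{ij}$ in period $p$ for the periods $[i,j]$, and its *backlog periods* are $[i,p-1]$. A *plan* for an interval is a partition of that interval into blocks; the interval is $[1,n]$ unless stated otherwise.

A plan is *admissible* if any $L$ consecutive integers include at most $\kappa$ of its backlog periods. In that case $p-i\le\kappa$ for each block. We write $B(t)$ for the number of backlog periods of a plan up to and including $t$.

**Proposition 1.** *Every admissible plan gives a feasible solution of LS-RSL, and one of these solutions is optimal.*

*Proof.* The first statement is immediate. For the second, we argue as in [10, 21]. Fix the binary variables at optimal values, delete the closed arcs, and drop the remaining bounds (3). The resulting uncapacitated single-source flow problem has an optimal flow whose support is a forest. This flow splits into blocks, where a period without flow is a block by itself. Every backlog period has $r_t>0$, and hence $u_t=1$. So the plan is admissible. □

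### 2.1. Complexity.

Suppose that $d\in\{0,1\}^n$, $d_1=d_n=1$ and $L<n$. A *gap* runs from one demand period up to, but not including, the next. The gaps partition $[1,n-1]$, and every partition into intervals arises in this way. Let $\lambda=L-\kappa$. A *cover* is a set of gaps whose union contains at least $\lambda$ periods of every window in $[1,n-1]$.

**Lemma 2.**

*(i) Every cover gives a feasible solution with $s=0$ whose production setups are in period $n$ and in the first periods of the gaps of the cover.*

*(ii) In every feasible solution, $s_{n-1}+x_n\ge1$, and the gaps $[i,j]$ with $s_{i-1}+\sum_{t=i}^jx_t\ge1$ form a cover.*

*Proof.* For (i), produce all outstanding demand at each setup. There is then no backlog in the selected gaps or in period $n$. The last window is feasible because it has no more backlog periods than the preceding one.

For (ii), suppose that $r_t=0$ for some $t$ in a gap $[i,j]$. Summing (2) over $[i,t]$ gives $s_{i-1}+\sum_{k=i}^ty_k\ge1$. So $s_{i-1}\ge1$ or the gap contains a setup. The same argument applies to period $n$. □

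We call such an instance a *unit instance* if $f_t=h_t=1$ and $a_t=c_t=0$ for all $t$. By Lemma 2, its optimal value is one plus the minimum cardinality of a cover.

Both of our reductions use the following *layout*. Fix a rational $\tau\in(0,1)$. Given positive integers $G$, $T$ and $\lambda_0\le2TG$, let

$$Z=\left\lceil\frac{4TG}{\min\{\tau,1-\tau\}}\right\rceil,\qquad L=2TG+Z,\qquad\lambda=\lceil\tau L\rceil,\qquad F=\lambda-\lambda_0 .$$

Then $\kappa=\lfloor(1-\tau)L\rfloor$ and $2TG\le F\le Z$.

The horizon consists of a number of *rows*. A row has $T$ *bays*, each preceded by a *spacer* of $G$ periods. The first bay has $Z$ periods and the others have $G$, so a row has $L-G$ periods. The last row is followed by one more spacer and then by period $n$.

Inside the bays we place disjoint gaps called *items*. Every other period of $[1,n-1]$ is a gap by itself. The first bay of each row starts with its only item, the *filler*, of length $F$. A *frame* is a set of $T$ consecutive bays, possibly from two rows.

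**Lemma 3.** *A set of items containing all fillers is a cover if and only if its total length in every frame is at least $\lambda$.*

*Proof.* A frame and its $T+1$ adjacent spacers form a window, which proves necessity.

For sufficiency, a window starting in a spacer contains the frame that follows that spacer. A window starting in a bay of $G$ periods contains the frame that follows that bay. A window starting in the first bay of a row contains all other bays of the row. It also contains at least $F$ filler periods, because it meets every residue class modulo the row length. □

A *monotone system* has $K$ variables with domain $[1,m]$ and $q$ *tests* $\varphi_k(v)=\sum_{j=1}^K\varphi_{kj}(v_j)$, where the $\varphi_{kj}$ are integer tables. It is *solvable* if there are vectors $v^1\ge\dots\ge v^q$ in $[1,m]^K$ with $\varphi_k(v^k)\ge0$ for all $k$. Let $\Phi\ge1$ be an integer with $\sum_j\sum_{\nu=1}^m|\varphi_{kj}(\nu)|\le\Phi$ for all $k$, and let $\Gamma=(2q+1)(K+3)$.

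**Proposition 4.** *For fixed rational $\tau\in(0,1)$, a monotone system can be transformed, in time polynomial in $K,m,q,\Phi$, into a unit instance with $\kappa=\lfloor(1-\tau)L\rfloor$, $L=O(Km\Phi)$ and $n=O(qL)$. The optimal value of this instance is at most $\Gamma+1$ if and only if the system is solvable.*

*Proof.* Let $M=2\Phi+3$. Use the layout with $G=M+\Phi$, $T=Km+3$, $\lambda_0=(K+2)M$ and $2q+1$ rows. The bays of a row are, in order, the filler bay, a bay holding a *left guard*, $K$ *groups* of $m$ bays, and a bay holding a *right guard*.

- In row $2k$, both guards are items of length $M$. Bay $\nu$ of group $j$ holds an item of length $M+\varphi_{kj}(\nu)$.
- In odd rows, both guards have length $M+\Phi$, and each group bay holds an item of length $M$. However, in the first row only the last bay of each group holds an item, and in the last row only the first bay does.

Suppose that $v^1,\dots,v^q$ solve the system. Select all fillers, all guards, and all items of the first and last rows. Select the items indexed by $v^k$ in row $2k$ and, if $k<q$, in row $2k+1$. These are $\Gamma$ items.

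In each group, the selected bay moves weakly left from one row to the next. So every frame contains a filler, two guards and at least one selected item of each group. If the two guards are in the same row, the selected length in the frame is $\lambda+\varphi_k(v^k)$ or $\lambda+2\Phi$. Otherwise one guard is in an odd row, and the length is at least $\lambda+\Phi-\Phi$. By Lemma 3, we have a cover.

Conversely, consider a cover with at most $\Gamma$ gaps. Since $F\ge M$, any $k$ items in a frame have total length at most $F+(k-1)M+2\Phi$. Suppose that a frame contains only $K+3-\delta$ selected items, where $\delta\ge1$. Then its window contains at least $\delta M-2\Phi\ge3\delta$ selected gaps that are not items.

Apply this to the $2q+1$ frames that are rows. An item lies in one of their windows, and any other gap lies in at most two. Count each selected item once, and each other selected gap with weight $1/2$ in each of these windows that contains it. A row with $K+3-\delta$ items then counts at least $K+3+\delta/2$, while the total count is at most $\Gamma$. Hence every row has exactly $K+3$ selected items, and nothing else is selected. It follows that every frame has at least $K+3$ selected items.

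Comparing a frame with the row in which it starts, we see that each prefix of a row contains at least as many selected items as the same prefix of the preceding row. So the $j$th selected item moves weakly left from row to row. The first and last rows have only $K+3$ items, all of which are selected. Therefore every row has its filler, its guards and one item of each group selected. The selections in the even rows define vectors $v^1\ge\dots\ge v^q$, and the window of row $2k$ gives $\varphi_k(v^k)\ge0$. □

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $N$ variables and $N'$ clauses cannot be solved in time $2^{o(N+N')}$ [13]. We also use that Clique is W[1]-hard when parameterized by the clique size [6].

**Theorem 5.** *Fix a rational $\tau\in(0,1)$, and restrict LS-RSL to unit instances with $\kappa=\lfloor(1-\tau)L\rfloor$.*

*(a) The problem is strongly NP-hard.*

*(b) Under ETH, it cannot be solved in time $2^{o(\sqrt n)}$ or in time $2^{o(L)}n^{O(1)}$.*

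*(c) Unless FPT = W[1], it has no $(1+\varepsilon)$-approximation scheme with running time $\psi(\varepsilon)n^{O(1)}$ for a computable function $\psi$.*

*Proof.* Given a 3-SAT formula, introduce a variable with domain $\{1,2\}$ for each of the $2N$ literals, where 2 means true. The first $N$ tests are $(2-v_j)+(1-v_{j'})$, one for each complementary pair $j,j'$. They are followed by a test $(v_{j}-2)+(v_{j'}-1)+(v_{j''}-1)$ for each clause $\{j,j',j''\}$.

A satisfying assignment solves this system. Conversely, in any solution, $v^N$ has no two complementary true literals and has a true literal in every clause, by monotonicity. Since $\Phi=3$, Proposition 4 gives $L=O(N)$ and $n=O((N+N')^2)$. This proves (a) and (b).

For (c), consider a graph with numbered vertices and an integer $k\ge3$, and let $K_0=\binom k2$. For each pair $\alpha<\beta$ in $[1,k]$, introduce a variable that ranges over the $m$ oriented edges of the graph. Its value proposes vertices for $\alpha$ and $\beta$. There is a $k$-clique if and only if all proposals can be made to agree. Each agreement is an equation between functions of two single variables, so it can be written as two tests.

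Add $K_0$ further variables, a first test expressing $\sum_jv_j\le K_0(m+1)$, and a last test expressing $\sum_jv_j\ge K_0(m+1)$. These two tests force $v^1=\dots=v^q$. They can always be met by giving the new variables the values $m+1-v_j$. So the system is solvable if and only if there is a $k$-clique.

Here $\Phi$ is polynomially bounded, and $\Gamma$ depends only on $k$. The optimal value is an integer, so an approximation with $\varepsilon=1/(\Gamma+2)$ decides whether it is at most $\Gamma+1$. □

### 2.2. Solution Algorithms.

We begin with a shortest path model that is exact for $g=1$. For larger $g$ it keeps only rounded counts, an idea familiar from sliding-window algorithms [7].

**Proposition 6.** *For each integer $g\in[1,L]$, there is an acyclic network with $O(2^{L/g}n^4)$ arcs whose source–sink paths represent plans. Every admissible plan is represented, and every represented plan has at most $\kappa+3(g-1)$ backlog periods in each window.*

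*Proof.* Let $m=\lfloor L/g\rfloor$ and $\beta_k=\lfloor B(kg)/g\rfloor$. Every admissible plan satisfies

$$\beta_k-\beta_{k-m}\le\lceil\kappa/g\rceil,\qquad k\in[m,\lceil n/g\rceil].\tag{6}$$

The increments of $\beta$ are 0 or 1. A node records a period $t$, the value $B(t)$ and the last $m$ increments. An arc appends a block that does not violate (6). There are $O(2^mn^2)$ nodes, each with $O(n^2)$ outgoing arcs.

Condition (6) implies $B(kg)-B((k-m)g)\le\kappa+2(g-1)$. For the window $[t+1,t+L]$, take $k=m+\lceil t/g\rceil$. At most $g-1$ periods of the window lie outside $[(k-m)g+1,kg]$. □

For $\varepsilon\in(0,1)$, take $g=1+\lfloor\varepsilon L/3\rfloor$. In time $2^{3/\varepsilon}n^{O(1)}$ we obtain a plan that costs at most the optimum and has at most $\kappa+\varepsilon L$ backlog periods per window. Under ETH, this guarantee cannot be achieved in time $2^{o(1/\varepsilon)}n^{O(1)}$, as the choice $\varepsilon=1/(2L)$ would contradict Theorem 5(b).

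Next, we treat long windows exactly. We describe a plan together with a certificate of its admissibility, using two kinds of *labels*.

- A *block label* $\sigma=(i,p,j,B)$ is a block and a count $B\in[0,n]$ of earlier backlog periods. Let $B_\sigma(t)=B+\min\{t,p-1\}-i+1$ for $t\in[i-1,j]$. The label is *initial* if $i=1$ and $B=0$, and *final* if $j=n$. Its *successors* are the block labels that start in $j+1$ with count $B_\sigma(j)$.
- A *span label* $(i,j,B)$, with $1\le i\le j\le n-L+1$ and $B\in[0,n]$, stands for the windows $W_i,\dots,W_j$. It is initial if $i=1$, and final if $j=n-L+1$. Its successors are the span labels that start in $j+1$.

The *length* of either kind of label is $\ell=j-i+1$. A block label $\sigma$ is a *left support* of the span $(i,j,B)$ if it contains period $i$ and $B_\sigma(i-1)=B$. It is a *right support* if it contains period $j+L-1$ and $B_\sigma(j+L-1)\le B+\kappa$.

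Introduce nonnegative integer variables: $z_\sigma$ for each label, one variable for each successor pair, one for each left or right support pair, and a slack for each block label. Two *global* equations state that the variables of the initial labels of each kind sum to 1. The other equations *belong to* a label $\sigma$ and are homogeneous:

- Unless $\sigma$ is initial, its incoming successor variables sum to $z_\sigma$.
- Unless $\sigma$ is final, its outgoing successor variables sum to $z_\sigma$.
- If $\sigma$ is a span label, its left support variables sum to $z_\sigma$, and so do its right support variables.
- If $\sigma$ is a block label, its support variables and its slack sum to $2\ell z_\sigma$.

Write this system as $Az=b$. Any nonnegative integer solution selects a path of block labels, which is a plan with correct counts. It also selects a path of spans, each supported on both sides by blocks of that plan. Thus the plan is admissible.

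Conversely, given an admissible plan, choose its spans greedily from left to right. A span starting in $i$ has $B=B(i-1)$. It ends at the largest $j\le n-L+1$ for which $[i,j+L-1]$ contains at most $\kappa$ backlog periods. A block of length $\ell$ serves as a support at most $2\ell$ times, so we obtain a solution of $Az=b$. We call it the *canonical solution* of the plan. Its entries sum to at most $6n$.

**Proposition 7.** *Let $L\ge\max\{\sqrt n,100\}$. In time $2^{O(\sqrt n)}$ one can list a set $\mathcal F$ of vectors with the following property. For every canonical solution $z$, the columns of $A$, taken with multiplicities $z$, can be summed along a binary tree so that the vector at every node lies in $\mathcal F$.*

*Proof.* See Appendix A. □

**Theorem 8.** *LS-RSL can be solved in time $2^{O(\sqrt n)}$, and it has a tight formulation of size $2^{O(\sqrt n)}$.*

*Proof.* If $L<\max\{\sqrt n,100\}$, use Proposition 6 with $g=1$ and the flow formulation of its network.

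Otherwise, introduce a start state and the states $(\gamma,k)$ for $\gamma\in\mathcal F$ and $k\in[1,6n]$. There are three kinds of rules. The start state may be replaced by a state $(b,k)$. A state $(\gamma,k)$ may be replaced by two states $(\gamma',k')$ and $(\gamma-\gamma',k-k')$. A state $(\gamma,1)$ may be replaced by a variable whose column is $\gamma$.

Every complete derivation gives a nonnegative integer solution of $Az=b$, and hence an admissible plan. By Proposition 7, every admissible plan has a derivation. Charge the cost of each block to the variables $z_\sigma$ of its labels. Dynamic programming in increasing order of $k$ finds a cheapest derivation in time $|\mathcal F|^2n^{O(1)}$. Its plan is optimal by Proposition 1.

For the formulation, give each rule a nonnegative weight. The weights of the start rules must sum to 1. For every other state, the total weight of the rules that replace it must equal the total weight of the rules that create it, counted with multiplicity. Define $(x,y,w,s,u,r)$ as the weighted sum of the contributions of the blocks generated. The rule counts of any derivation are feasible.

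Conversely, given feasible weights, replace each occurrence of a state by a random rule, chosen in proportion to the weights. By induction on decreasing $k$, the expected number of uses of each rule equals its weight. So the formulation projects onto the convex hull of the admissible plans. □

### 2.3. A Lower Bound for Extended Formulations.

The correlation polytope is $\mathrm{COR}(N)=\mathrm{conv}\{\xi\xi^\top:\xi\in\{0,1\}^N\}$. Every extended formulation of it has at least $1.5^N$ inequalities [14].

**Theorem 9.** *For every fixed rational $\tau\in(0,1)$, there are instances with arbitrarily large $n$, demands in $\{0,1\}$ and $\kappa=\lfloor(1-\tau)L\rfloor$ for which every tight formulation has size $2^{\Omega(\sqrt n)}$.*

*Proof.* Use the layout with $G=7$, $T=10N+1$, $\lambda_0=4N$ and rows $\rho\in[0,4N]$, so that $n=\Theta(N^2)$. Number the bays after the filler from 1 to $10N$. Row $\rho$ contains

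- a *fixed* item of length 1 in bay $2N+2i$, for $i\in[1,N]$;
- a *moving* item of length 3 in bay $4N+2j-\rho$, for $j\in[1,N]$;
- a *ballast* item of length 1 in each of the bays $6N+1,\dots,10N$.

Fixed item $i$ and moving item $j$ share a bay exactly in row $2N+2j-2i$, which lies in $[2,4N-2]$. In that bay, replace them by three items of lengths 1, 2 and 4.

Let $D=\mathrm{conv}\{(x,s):(x,y,w,s,u,r)\text{ is feasible}\}+\mathbb R_+^{2n}$. An up-closed polyhedron is determined by the minima of the nonnegative linear functions on it. Hence a tight formulation of size $S$ gives an extended formulation of $D$ of size at most $S+2n$.

Consider the face of $D$ on which $s=0$, and $x_t=0$ for every $t<n$ that does not start an item. By Lemma 2, it projects onto

$$C=\mathrm{conv}\{\text{incidence vectors of covers consisting of items}\}+\mathbb R_+^{\text{items}}.$$

For each frame, the inequality stating that the selected length is at least $\lambda$ is valid for $C$.

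Call a frame *loose* if it starts in a row $\rho<4N$ at a bay $4N+2j-\rho$, for some $j\in[1,N]$. Let $C'$ be the face of $C$ on which the inequalities of all other frames hold with equality. Every item lies in a row, and rows are not loose. So $C'$ is the convex hull of the covers that satisfy these equations.

Subtracting the equations of successive non-loose frames shows that the following quantities are the same in rows $\rho$ and $\rho+1$:

- the selected length in each pair of bays $\{4N+2j-\rho-1,\ 4N+2j-\rho\}$;
- the selected length in each bay outside these pairs.

The pairs are disjoint. Each contains the old and new positions of one moving item, at most one position of a fixed item, and no ballast.

For a cover in $C'$, let $\xi_i$ and $\eta_j$ indicate whether fixed item $i$ and moving item $j$ are selected in row 0. The number $\xi_i+3\eta_j$ determines both bits. By induction on $\rho$, these items keep their values in every row where they appear, and their shared bay has selected length $\xi_i+3\eta_j$. The item of length 4 in that bay is therefore selected if and only if $\xi_i\eta_j=1$.

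Conversely, every $(\xi,\eta)\in\{0,1\}^{2N}$ arises in this way. Select the items just described, all fillers, and the ballast items of the same $4N-\sum_i\xi_i-3\sum_j\eta_j$ bays in every row. Each non-loose frame then has selected length $\lambda$, and each loose frame has $\lambda+3\eta_j$ for some $j$. By Lemma 3, this is a cover in $C'$.

Thus $C'$ projects onto $\mathrm{conv}\{(\xi,\eta,\xi\eta^\top):\xi,\eta\in\{0,1\}^N\}$. The valid inequalities $\xi_i+\eta_i-2\xi_i\eta_i\ge0$, taken with equality, define a face that projects onto $\mathrm{COR}(N)$. Taking faces and projections adds no inequalities, so $S+2n\ge1.5^N$. □

## 3. An Approximation Scheme

Proposition 6 relaxes the service level. In this section we keep (4) and give up a small fraction of the cost instead. We first solve subproblems in which the backlog is confined to a few window lengths. Call a block *long* if it has at least $2L$ periods.

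**Proposition 10.** *For an interval $[i,j]$ and an integer $R\ge1$, a cheapest admissible plan for $[i,j]$ with all backlog periods before $i+RL$ can be found in time $n^{O(R)}$. The same holds if the last block is required to be long.*

*Proof.* The state of period $t$ consists of its block and $B(t)$, so there are $O(n^4)$ states. Consistency is a condition on the states of consecutive periods. Admissibility requires $B(t)-B(t-L)\le\kappa$, and only periods $t<i+RL$ need to be checked.

Write these periods in at most $R$ rows of length $L$. Every condition then involves one column, two consecutive columns, or the first and last columns. Enumerate the states of the first column and apply dynamic programming over the columns. The periods after the array have no backlog, so their best completion from each state is an ordinary shortest path. □

**Theorem 11.** *For every $\varepsilon\in(0,1)$, a feasible solution of LS-RSL of cost at most $1+\varepsilon$ times the optimum can be found in time $n^{O(1/\varepsilon)}$.*

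*Proof.* Let $Q=\lceil4/\varepsilon\rceil$. A *piece* is an admissible plan for some $[i,j]$ whose backlog periods lie before $i+(Q+5)L$. Build a network on $[1,n+1]$. A piece for $[i,j]$ gives an arc $(i,i')$, with $i'>i$, if

- (a) $j\ge\min\{n,\ i'+2L-1\}$, or
- (b) $j=i'-1$ and the last block of the piece is long.

The arc costs as much as the piece. By Proposition 10, we can compute the cheapest arc between any two nodes, and hence a shortest path from 1 to $n+1$, in time $n^{O(Q)}$.

*Every path gives a feasible solution of no greater cost.* Let its $k$th piece be a plan for $[i_k,j_k]$. These intervals cover $[1,n]$. Let $\pi(t)$ be the earliest production period among the blocks of these pieces that contain $t$, and serve $d_t$ from $\pi(t)$. Production and stock are at most their sums over the pieces. So the cost is at most the length of the path.

Set $u_t=1$ if there is a period $t'$ with $t'\le t<\pi(t')$, and call $t'$ a *witness* of $t$. If a witness lies in $[i_k,j_k]$, then $t$ is a backlog period of piece $k$. Note that $\pi(t')\le t'+\kappa$ for all $t'$.

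Let $e_1=1$. For $k>1$, let $e_k=i_k+\kappa$ if arc $k-1$ is of type (a), and let $e_k=i_k-L$ otherwise. We claim that every witness of a period $t\ge e_k$ is at least $i_k$. For type (a), this follows from $\pi(t')\le t'+\kappa$. For type (b), the long block starts at some $i\le i_k-2L$. Every $t'<i_k$ then satisfies $\pi(t')\le i+\kappa<e_k$, which proves the claim.

So, within $[e_k,j_k]$, every period with $u_t=1$ is a backlog period of piece $k$. Moreover, $j_k\ge\min\{n,e_{k+1}+L-1\}$, and the last piece ends in $n$. Hence each window $W_t$ lies in $[e_k,j_k]$ for the largest $k$ with $e_k\le t$, and (4) holds.

*Some path is cheap.* Take an optimal plan, and *mark* the integers in a uniformly random residue class modulo $QL$. Choose as nodes 1, $n+1$, the period after each long block, and the first period of each block that contains a mark and is not long.

For consecutive nodes $i<i'$, take the blocks in $[i,i'-1]$. Unless $i'=n+1$ or $i'$ follows a long block, also add the blocks that start in $[i',i'+2L-1]$. The resulting plan is admissible and satisfies (a) or (b).

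To see that it is a piece, let $\mu$ be the first mark with $\mu\ge i+2L$, so that $\mu<i+(Q+2)L$. If $\mu<i'$, the block containing $\mu$ is long, since otherwise its first period would be a node strictly between $i$ and $i'$. It is then the last block of the plan. If $\mu\ge i'$, all blocks of the plan start before $\mu+2L$. In both cases, all backlog periods lie before $\mu+3L<i+(Q+5)L$.

A block starting in $t$ is used once, plus once for each node at which it is added. These nodes correspond to distinct marks at distance less than $2L$ from $t$. The expected number of such marks is at most $4/Q\le\varepsilon$. So the expected length of the path is at most $1+\varepsilon$ times the optimum. □

## 4. Conclusions

Measuring the ready rate on rolling windows changes the complexity of lot sizing. The problem is polynomially solvable for $L=\kappa+1$ and for $L=n$, but for general $L$ it is strongly NP-hard even on unit instances. Its worst-case formulation size is $2^{\Theta(\sqrt n)}$, and under ETH so is its time complexity. A fixed tolerance on either the cost or the ready rate restores polynomial solvability.

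Two questions remain. Theorem 5(c) shows that the exponent in Theorem 11 must grow as $\varepsilon$ decreases, unless FPT = W[1], but we do not know whether it must grow linearly in $1/\varepsilon$. Also, our algorithms rely on regeneration intervals, which do not describe optimal solutions under a fill-rate constraint [10]. Rolling Type-II service levels therefore require further ideas, as does the setting in which plans are revised periodically [15].

## Appendix A. Proof of Proposition 7

We use two published results. Below, $N(C)$ is the set of neighbors of $C$ outside $C$. A *minimal separator* of a graph $H$ is a set $S$ such that at least two components $C$ of $H-S$ have $N(C)=S$.

**(F1)** (Djidjev [8].) A planar graph with nonnegative vertex costs $\omega$ and nonnegative vertex weights has a vertex set of cost $O\big((\sum_v\omega(v)^2)^{1/2}\big)$ whose removal leaves no component with more than $2/3$ of the total weight.

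**(F2)** (Bouchitté and Todinca [4].) Let $\Omega$ be a maximal clique of an edge-minimal chordal supergraph of $H$. For every component $C$ of $H-\Omega$, the set $N(C)$ is a minimal separator of $H$. Any two vertices of $\Omega$ that are nonadjacent in $H$ lie together in one of these sets.

Fix a canonical solution, and call its blocks and spans *objects*. We sum its columns so that every partial sum is described by $O(\sqrt n)$ bits, in a code that does not depend on the plan. All integers are written in a self-delimiting binary code.

**Step 1. A plane triangulation.** Cut the index range of every object into *fragments* at the multiples of $\Lambda=\lfloor L/10\rfloor$. An object of length $\ell$ has at most $2+\ell/\Lambda$ fragments. Give each of them the label of the object and the cost $\omega=1+\log_2\ell$. The lengths of all objects sum to at most $2n$, and $L\ge\sqrt n$. Hence

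$$\sum\omega^2=O\big(n+(n/L)\log^2n\big)=O(n).\tag{A.1}$$

Draw period $t$ at polar angle $2\pi t/(L-1)$ and radius $t$. Draw window $W_t$ at the same angle and radius $t+(L-1)/2$. Join consecutive periods, and join consecutive windows, along the two resulting disjoint spirals. Join $W_t$ radially to the periods $t$ and $t+L-1$. This is a plane graph whose faces are quadrilaterals, apart from an inner and an outer face.

Contract each fragment to a vertex, treating blocks as sets of periods and spans as sets of windows. Fragments have at most $L/10$ indices. So the radial edges between two given fragments all lie on the same side of the window spiral, and they have consecutive indices. Merge them into one edge.

Add a diagonal in each remaining quadrilateral. Because fragments are short, this creates no parallel edges. In each of the inner and outer faces, add a *pole* of cost 1 joined to the whole boundary cycle. The result is a simple plane triangulation $H$.

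**Step 2. Adjacent labels are close.** By the greedy choice, every span except the last satisfies $B(j+L-1)=B(i-1)+\kappa$. Let $\kappa'$ denote the difference $B(j+L-1)-B(i-1)$ for the last span.

Associate with each object the pair $(i,B(i-1))$ in its label. Consider two adjacent fragments, whose objects have lengths $\ell$ and $\ell'$. Either their index ranges are at distance at most 1, or one contains a window $W_t$ and the other a period within distance 1 of $t+L-1$. The function $B$ changes by at most 1 per period. So the difference of the two pairs is, in each coordinate, within $O(\ell+\ell')$ of one of

$$(0,0),\qquad\pm(L,\kappa),\qquad\pm(L,\kappa').$$

The remaining entries of a label differ from its first index by less than its length. Thus, given $\kappa'$ and the label of a fragment, the label of an adjacent fragment is described by $O(\omega+\omega')$ bits, where $\omega$ and $\omega'$ are their costs.

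**Step 3. A tree decomposition with short descriptions.** Apply (F1) recursively with weights $\omega^2$, and form a bag from each separator together with its ancestors in the recursion. The bounds on the separator costs decrease geometrically. By (A.1), we obtain a tree decomposition of $H$ whose bags have cost $O(\sqrt n)$.

Completing each bag to a clique gives a chordal supergraph of $H$. Take an edge-minimal chordal supergraph of $H$ inside it, and use a clique tree of that graph as the new decomposition. Each new bag $\Omega$ lies in an old one, so it has cost $O(\sqrt n)$. It also satisfies (F2).

Every minimal separator $S$ of $H$ induces a path or a cycle. To see this, let $C$ and $C'$ be components of $H-S$ with $N(C)=N(C')=S$. Both $C$ and its complement are connected, so the edges leaving $C$ form a cycle in the planar dual. Consecutive edges of that cycle share a triangle, so their ends in $S$ are equal or adjacent. Hence $H[S]$ is connected. A vertex of $S$ with three neighbors in $S$ would form a $K_{3,3}$ minor together with $C$ and $C'$. So $H[S]$ has maximum degree at most 2.

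By planarity, some $v\in\Omega$ has at most five neighbors in $\Omega$. The neighbors of $v$ in $H$ lie on a cycle, so at most five components of $H-\Omega$ are adjacent to $v$. By (F2), $\Omega$ is therefore covered by at most five paths of $H[\Omega]$ and six single vertices. After the poles are deleted, a bounded number of paths remains.

Record $\kappa'$ and the first label of each path, using $O(\log n)$ bits. Record the subsequent labels as in Step 2. Each fragment contributes to at most two steps of each path. So all labels in $\Omega$ are described by

$$O\Big(\log n+\sum_{v\in\Omega}\omega(v)\Big)=O(\sqrt n)$$

bits.

**Step 4. The partial sums.** Say that a bag *meets* an object if it contains one of its fragments. The fragments of an object form a path in $H$, so the bags that meet it form a subtree.

Each positive variable of the canonical solution involves one object, or two objects that have adjacent fragments. Its column is nonzero only in the global equations and in equations that belong to these objects. Assign all copies of the column to one bag that meets these objects.

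Root the tree and sum from the leaves upward. At each bag $\Omega$, add its own columns and the totals of its child subtrees one at a time. Consider any partial sum formed at $\Omega$.

If $\Omega$ does not meet an object, all bags that meet the object lie in one component of the tree with $\Omega$ removed. The partial sum then includes either all or none of the columns that involve the object. The equations of the object are homogeneous, so the corresponding entries of the sum are zero. The entries for labels not used by the solution are zero as well.

If $\Omega$ meets an object of length $\ell$, then at most four equations belong to that object, and their entries have absolute value at most $2\ell$. They are described by $O(\omega)$ bits. The two global entries are 0 or 1.

Together with Step 3, this describes every partial sum by at most $c_0\sqrt n$ bits, for an absolute constant $c_0$. The description can be decoded in polynomial time from $n$, $L$ and $\kappa$ alone. Let $\mathcal F$ consist of the columns of $A$ and all vectors decoded from strings of at most this length. Then $\mathcal F$ can be listed in time $2^{O(\sqrt n)}$ and has the required property. □
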